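# Lion Secretly Runs AdamW, As Stratonovich Predicts

Claude

*Autonomous unpublished manuscript*

## Abstract

Lion trains large models about as well as AdamW, although it stores no second moment and reduces each update to one bit per parameter. The Lyapunov analysis of Chen, Liu, Liang and Liu identifies the problem that Lion solves with exact gradients. It does not say why Lion resembles AdamW under minibatch noise, or how its two momentum coefficients should be chosen.

We prove that when noise dominates the gradient, Lion and a matched AdamW fed the same minibatches follow the same path, even on nonconvex losses. With batch size $B$ and momentum memory $n$, their distance per coordinate over $O(n)$ steps is $\min(B,n)^{-1/3+o(1)}$ times the typical displacement. The bound is dimension-free and its exponent is sharp. For fixed coefficients and Gaussian noise, we find the exact diffusion limit of Lion-$\mathcal K$ for every norm $\mathcal K$. Up to an explicit error, Lion and AdamW solve one stochastic differential equation, Lion in the sense of Stratonovich and AdamW in the sense of Itô. With a single momentum coefficient, the sign always adds at least $8.8\%$ to the noise variance. Lion's default $(0.9,0.99)$ adds $1.5\%$, and the best $\beta_1$ for $\beta_2=0.99$ is $0.885$.

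## 1 Introduction

Lion [5] came out of a program search that started from AdamW [14]. The search discarded the second moment, introduced a sign and a second momentum coefficient, and lost nothing in performance. Chen, Liu, Liang and Liu [6] gave the result a theoretical basis. They embedded Lion in the family Lion-$\mathcal K$ and found a Lyapunov function showing that it minimizes the loss under a bound constraint. Muon was later placed in the same family [7].

This theory leaves the comparison with AdamW open. Its stochastic part treats noise as an error term, and its Lyapunov function certifies a whole range of momentum coefficients without preferring any. Later convergence bounds, such as those of [22], have the same rate for Lion as for Signum [2], the case of equal coefficients. We show that noise is what makes Lion an adaptive method, and that the second coefficient is needed for this to work.

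**Lion and AdamW.** Let $g(x,\omega)$ be a stochastic gradient of $f:\mathbb R^d\to\mathbb R$, and let $\omega_t$ be independent minibatches. With $g_t=g(x_t,\omega_t)$, Lion is

$$
u_t=\beta_1m_t+(1-\beta_1)g_t,\qquad m_{t+1}=\beta_2m_t+(1-\beta_2)g_t,\qquad x_{t+1}=(1-\nu)x_t-\epsilon\,\mathrm{sign}(u_t). \tag{1}
$$

Here $0\le\beta_1\le\beta_2<1$, and $\nu\in[0,1]$ is the weight decay per step. With $\bar g_t=g(y_t,\omega_t)$ and coordinatewise operations, AdamW is

$$
\bar m_{t+1}=\alpha_1\bar m_t+(1-\alpha_1)\bar g_t,\qquad v_{t+1}=\alpha_2v_t+(1-\alpha_2)\bar g_t^2,\qquad y_{t+1}=(1-\nu)y_t-\eta\frac{\bar m_{t+1}}{\sqrt{v_{t+1}}}. \tag{2}
$$

We take $x_0=y_0$ and $m_0=\bar m_0=0$. We set $v_0$ to the coordinatewise variance of $g(x_0,\omega)$, and use no bias correction or stabilizer. Write $\gamma=1-\beta_2$ and $\kappa=1-\alpha_2$. The learning rates are matched by

$$
\epsilon=\eta\sqrt{\frac{\pi q}{2}},\qquad q=(1-\beta_1)^2+\beta_1^2\,\frac{1-\beta_2}{1+\beta_2}. \tag{3}
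$$

**"The Lion and the Dither."** The idea behind the proofs has three parts.

i) **[Dither]** Put $a=(1-\beta_1)/\beta_1$, so that $\mathrm{sign}(u_t)=\mathrm{sign}(m_t/a+g_t)$. If $a\gg\sqrt\gamma$, the fresh noise in $g_t$ is much larger than $m_t/a$. The expected sign is then nearly linear in $m_t$.

ii) **[Free Second Moment]** The slope of this linear function is proportional to $1/\sigma_i$, where $\sigma_i$ is the noise level of coordinate $i$. This is the factor that AdamW estimates with $v_t$. If also $a\ll1$, the rounding errors average out.

iii) **[No Lag]** Lion reads $\sigma_i$ at the current point, which is correlated with the momentum. AdamW with $\kappa\ll1-\alpha_1$ reads it from the past. This is the difference between a Stratonovich and an Itô integral.

Theorem 4.2 turns the first two parts into a finite-time bound for non-Gaussian minibatch noise in any dimension. Theorem 3.1 makes all three exact in a diffusion limit. The third part gives Lion a drift toward regions of small gradient noise.

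**Why Should Lion Have Two Coefficients?** In the diffusion limit, the sign adds an independent noise. Its variance, relative to the minibatch noise, is an explicit number $\mathcal E(\beta_1,\beta_2)$ that does not depend on the problem. For $\beta_1=\beta_2$ it is at least $\frac\pi2\log2-1$. With two coefficients it can be made of order $\gamma^{2/3}$, and no nonnegative averaging rule with the same delay is asymptotically better by a factor of two (Theorem 5.1).

| Method | $(\beta_1,\beta_2)$ | Excess noise $\mathcal E$ | $\eta/\epsilon$ |
|---|---|---|---|
| signSGD | $(0,0)$ | 0.571 | 0.8 |
| Signum | $(0.9,0.9)$ | 0.098 | 3.5 |
| Signum | $(0.99,0.99)$ | 0.089 | 11.3 |
| Nesterov momentum | $(0.95^2,0.95)$ | 0.063 | 4.6 |
| Lion, alternative setting of [5] | $(0.95,0.98)$ | 0.060 | 7.4 |
| **Lion, default** | $(0.9,0.99)$ | **0.0151** | **6.7** |
| Best $\beta_1$ for $\beta_2=0.99$ | $(0.885,0.99)$ | 0.0144 | 6.1 |

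*Table 1: Numerical values of (6) and (3). The empirical recommendation in [5] is a ratio $\eta/\epsilon$ between 3 and 10, with $\nu$ held fixed.*

**Beyond the Sign.** Lion-$\mathcal K$ replaces the sign by a subgradient $\nabla\mathcal K$. For every norm $\mathcal K$, including the nuclear norm of Muon, the same mechanism turns the update into a linear, positive semidefinite preconditioner.

**Outline.** Section 2 describes the momentum filter. Section 3 gives the diffusion limit and discusses earlier work. Section 4 gives the dimension-free bound, and Section 5 optimizes the coefficients. The longer proofs are in the appendices.

## 2 Preliminaries on Filtered Noise

Unrolling (1) gives $u_t=\sum_kw_kg_{t-k}$, where $w_0=1-\beta_1$ and $w_k=\beta_1\gamma\beta_2^{k-1}$ for $k\ge1$. We have $\sum w_k=1$ and $\sum w_k^2=q\ge\gamma/2$. For $l\ge0$ define

$$
\rho_l=\rho_{-l}=\frac1q\sum_{k\ge0}w_kw_{k+l},\qquad \theta_l=\frac1q\sum_{k<l}w_k^2 .
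$$

Then $q\sum_{l\in\mathbb Z}\rho_l=1$ and $\rho_l=\rho_1\beta_2^{l-1}$ for $l\ge1$. Therefore

$$
\rho_1=\frac{\gamma(1-q)}{2q}. \tag{4}
$$

For centered jointly Gaussian scalars $U,V$ with correlation $r$, the arcsine law [19] states that

$$
\tfrac\pi2\,\mathbb E[\mathrm{sign}(U)\,\mathrm{sign}(V)]=\arcsin r=r+\sum_{k=3,5,\dots}c_kr^k. \tag{5}
$$

Here $c_k>0$, $c_3=1/6$ and $\sum_{k\ge3}c_k=c_*:=\pi/2-1$. Put $e_k=q\sum_{l\in\mathbb Z}\rho_l^k\in[q,1]$, and define

$$
\mathcal E=q\sum_{l\in\mathbb Z}\arcsin\rho_l-1=\sum_{k\ge3}c_ke_k,\qquad
\mathcal B(r)=q\sum_{l\ge1}\frac{\theta_l\rho_l\,r}{\sqrt{1-\rho_l^2r^2}}\quad(|r|\le1). \tag{6}
$$

**Lemma 2.1.** *We have $\max(c_*q,\ \rho_1^2/18,\ e_3/6)\le\mathcal E\le c_*$ and $|\mathcal B|\le1/2$. If $\beta_2\ge1/2$, then $1-\theta_l\le2\rho_l$ for $l\ge1$, and $|\mathcal B(r)-r/2|\le\rho_1+q/2$.*

*Proof.* By (4), $\sum_{l\ge1}\rho_l^3\ge\rho_1^3/(3\gamma)=\rho_1^2(1-q)/(6q)$. Hence $\mathcal E\ge c_*q+(1-q)\rho_1^2/18\ge\rho_1^2/18$. The other bounds on $\mathcal E$ follow from (6).

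Cauchy–Schwarz gives $\rho_l^2\le1-\theta_l$, so $\theta_l/\sqrt{1-\rho_l^2r^2}\in[\theta_1,1]$. Since $q\sum_{l\ge1}\rho_l=(1-q)/2$, we get $\mathcal B(r)/r\in[\theta_1(1-q)/2,\ 1/2]$. The remaining claims follow from $\rho_1\ge\beta_2(1-\theta_1)$ and $1-\theta_l=\beta_2^{2l-2}(1-\theta_1)$. ∎

Let $\mathcal K$ be a norm and $\varphi=\nabla\mathcal K$. The map $\varphi$ is defined almost everywhere, and it is bounded, odd and homogeneous of degree zero. For $\Sigma\succ0$ put

$$
\Phi(y,\Sigma)=\mathbb E\,\varphi(y+\xi),\qquad \xi\sim N(0,\Sigma).
$$

This function is smooth, and odd in $y$. Its derivatives are bounded uniformly in $y$ when $\Sigma$ ranges over a compact set of positive definite matrices. The matrix $P=\partial_y\Phi(0,\Sigma)$ is the Hessian at zero of the convex function $\mathbb E\,\mathcal K(y+\xi)$, so it is symmetric and positive semidefinite. Differentiating the density gives $\mathbb E[\varphi(\xi)\xi^\top]=P\Sigma$.

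Expand $\varphi(\xi)$ in Hermite polynomials, and let $C_k\succeq0$ be the covariance of the part of degree $k$. Only odd degrees occur, and $C_1=P\Sigma P$. Let $(U_l)$ be a centered stationary Gaussian sequence with $\mathbb E[U_0U_l^\top]=\rho_l\Sigma$. Mehler's formula gives $\mathbb E[\varphi(U_0)\varphi(U_l)^\top]=\sum_k\rho_l^kC_k$. Thus

$$
\Gamma:=q\sum_{l\in\mathbb Z}\mathbb E[\varphi(U_0)\varphi(U_l)^\top]-P\Sigma P=\sum_{k\ge3}e_kC_k,\qquad 0\preceq\Gamma\preceq6\mathcal E\,\mathrm{Cov}\,\varphi(\xi). \tag{7}
$$

**Example 2.2.** For Lion we take $\mathcal K=\sqrt{\pi/2}\,\|\cdot\|_1$. With $\sigma_i^2=\Sigma_{ii}$ and $\Psi(s)=\int_0^se^{-r^2/2}dr$, we have $\Phi_i(y,\Sigma)=\Psi(y_i/\sigma_i)$. Hence $P=\sigma^{-1}:=\mathrm{diag}(1/\sigma_i)$, which is the preconditioner of AdamW.

## 3 Main Result: Continuous Time

We use the noise scaling of Malladi et al. [15]:

$$
g(x,\omega_t)=\nabla f(x)+\eta^{-1}S(x)z_t,\qquad z_t\sim N(0,I_d),\qquad \nu=\eta^2\lambda .
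$$

Assume that $\nabla f$ is bounded and Lipschitz, that the $d\times d$ matrix $S$ is bounded with three bounded continuous derivatives, and that $\Sigma=SS^\top$ is uniformly positive definite. Through $\Sigma(x)$, the quantities $P,\Gamma,\sigma$ and the correlation matrix $R=\sigma^{-1}\Sigma\sigma^{-1}$ are functions of $x$. We run Lion-$\mathcal K$ as

$$
x_{t+1}=(1-\nu)x_t-\eta\sqrt q\,\varphi(u_t).
$$

In Example 2.2 this is (1) with the learning rate (3).

We compare the algorithms with two readings of one equation. In each, $dG=\nabla f\,ds+S\,dW$ is the accumulated gradient along the solution, and $W$ is a Brownian motion:

$$
\text{Itô:}\quad dY=-\sigma^{-1}(Y)\,dG-\lambda Y\,ds,\qquad\quad
\text{Stratonovich:}\quad dX^\circ=-P(X^\circ)\circ dG-\lambda X^\circ ds. \tag{8}
$$

In Itô form, the second equation has the additional drift $b^\circ=\frac12\sum_j(\partial_jP)\Sigma P_{\cdot j}$, where $P_{\cdot j}$ is the $j$th column of $P$.

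**Theorem 3.1.** *Fix $\beta_1,\beta_2$ and $\alpha_1\in[0,1)$. Let $\eta\to0$ with $\eta^2/\kappa\to0$ and $\kappa/\eta\to0$.*

1) **[Diffusion Limit]** *The pair $(x_{\lfloor s/\eta^2\rfloor},y_{\lfloor s/\eta^2\rfloor})_{s\ge0}$ converges weakly to $(X,Y)$. Here $Y$ solves the Itô equation in (8), and*

$$
dX=(-P\nabla f-\lambda X+b)\,ds-PS\,dW+\Gamma^{1/2}dW', \tag{9}
$$

*with the same $W$ and an independent Brownian motion $W'$. The drift $b$ is given in (13).*

2) **[Lion]** *For Lion, $P=\sigma^{-1}$ and*

$$
\Gamma_{ij}=q\sum_{l\in\mathbb Z}\arcsin(\rho_lR_{ij})-R_{ij},\qquad \Gamma_{ii}=\mathcal E,\qquad b_i=-\sum_j\mathcal B(R_{ij})\,\partial_j\log\sigma_i .
$$

3) **[Stratonovich]** *Let $X^\circ_0=x_0$. For every norm $\mathcal K$ and every $T$, we have $\mathbb E\sup_{s\le T}|X_s-X_s^\circ|^2\to0$ as $\mathcal E\to0$. For Lion,*

$$
\mathbb E\sup_{s\le T}|X_s-X_s^\circ|^2\le C\,\mathcal E,
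$$

*with $C$ independent of $\beta_1,\beta_2$. If the variances $\sigma_i^2$ do not depend on $x$, then $X^\circ=Y$ for Lion.*

4) **[Obstruction]** *For Lion, each coordinate of $X-Y$ has quadratic variation at least $\mathcal ET$ on $[0,T]$. If $\epsilon$ is multiplied by any positive constant, it is still at least $\mathcal ET/(1+\mathcal E)$.*

*Proof Sketch.* The full proof is in Appendix A. The momentum commits the algorithm to future motion. Let $h(m,x)$ be the sum of all expected future values of $\varphi(u)$ when the noise law is frozen at $x$. The corrected position $x-\eta\sqrt q\,h(m,x)$ has conditional mean increments of order $\eta^2$. It is a smooth function of $(x,m)$ although $\varphi$ is not, because fresh noise enters every update. Averaging its first two conditional moments over $m$ gives (9). The drift $b$ comes from the dependence of $h$ on $x$.

**An Implicit Penalty on Noise.** Suppose that $\Sigma(x)=\sigma(x)^2I$ with scalar $\sigma$, that $\lambda>0$, and that $\nabla f/\sigma=\nabla F$ for some $F$. The last condition always holds in one dimension. Both limits are then Langevin diffusions, with invariant densities proportional to

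$$
\text{AdamW:}\quad \exp\big(-2F-\lambda|x|^2\big),\qquad\quad
\text{Lion:}\quad \exp\Big(-\frac{2F+\lambda|x|^2+2\mathcal B(1)\log\sigma}{1+\mathcal E}\Big).
$$

At the default coefficients, $2\mathcal B(1)\approx0.91$ and $1+\mathcal E\approx1.015$. So Lion reweights the distribution of AdamW by roughly $1/\sigma$. This is consistent with the report in [5] that Lion ends in smoother regions. The box of [6] has radius $\epsilon/\nu\to\infty$ in this regime, and weight decay acts as the same linear force in both algorithms.

### 3.1 Connection with Existing Algorithms and Analyses

**signSGD.** The analogy between Adam and sign descent goes back to [1, 2]. For $\beta_1=\beta_2=0$ we have $b=0$, and the diffusion matrix is the entrywise $\arcsin R$. This preconditioner and this noise appear in the SDEs of Compagnoni et al. [8] and Xiao et al. [21], which are the closest earlier results. Paquette et al. [16] study sign and spectral updates on high-dimensional least squares. To our knowledge, the coupling with AdamW, the drift $b$ and the optimization over $(\beta_1,\beta_2)$ are new.

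**AdamW.** The equation for $Y$ is the fast-averaging case of the Adam SDE in [15]. The factor $q$ appears in the heuristic random-walk calculation of Kosson, Messmer and Jaggi [12] for the effective step size of Lion.

**Muon.** For $\beta_1=\beta_2$ we show in Section 5 that $e_k\ge1/k$. Then $\Gamma\succeq\sum_{k\ge3}C_k/k$, which is nonzero because $\varphi$ is not linear. Nesterov momentum, $\beta_1=\beta_2^2$, has $e_k\to1/k$ as $\beta_2\to1$. So lengthening the momentum does not remove the excess noise of Muon. By (7), choosing $\sqrt\gamma\ll1-\beta_1\ll1$ does.

**Dithering and Averaging.** Linearizing a quantizer with noise is a classical idea [3, 17], and injected noise was used for sign methods in [4]. Stratonovich corrections caused by a short memory are known from Wong and Zakai [20] and from small-mass limits [11]. The corrector $h$ is an instance of the perturbed test function method [13].

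## 4 Discrete Time Analysis

We now drop the Gaussian assumption and the limit, and allow any dimension. The horizon is a multiple of the memory $1/\gamma$, as in the scaling of [15] for Adam.

Neither (1) nor (2) changes if coordinate $i$ of every gradient is multiplied by a constant $s_i>0$. The assumption below may be checked after any such rescaling, so the noise levels of different coordinates may differ arbitrarily. Choose the unit of length so that $\eta=\sqrt\gamma$. A coordinate of AdamW then moves by order one in $1/\gamma$ steps. Write

$$
g(x,\omega)=\sqrt\gamma\,\mu(x)+\xi(x,\omega),\qquad \mathbb E\xi=0,\qquad \sigma_i(x)^2=\mathbb E\,\xi_i(x,\omega)^2,\qquad \nu=\gamma\lambda .
$$

**Assumption 4.1.** *There are $L\ge1$ and $\delta\ge0$ such that, for all $x,y,i$:*

i) *$\sigma_i(x)\ge1$ and $\mathbb Ee^{s\xi_i}\le e^{L^2s^2/2}$ for all real $s$. The distribution function of $\xi_i/\sigma_i$ is uniformly within $\delta$ of the standard normal one.*

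ii) *$|\mu(x)-\mu(y)|\le L|x-y|$ and $\mathbb E|\xi(x,\omega)-\xi(y,\omega)|^2\le L^2|x-y|^2$, in the Euclidean norm.*

iii) *$|\mu_i(x)|\le L+\sum_jA_{ij}|x_j|$ for a fixed nonnegative matrix $A$ with row sums at most $L$. Also $|x_{0,i}|\le L$ and $\lambda\le L$.*

The noise may be skewed, discrete and arbitrarily dependent across coordinates. For a batch of $B$ independent samples with bounded standardized third absolute moments, the Berry–Esseen theorem gives $\delta=O(B^{-1/2})$.

**Theorem 4.2.** *Let Assumption 4.1 hold. Take $1/2\le\beta_1\le\beta_2=\alpha_1$, match the learning rates by (3), and put $a=(1-\beta_1)/\beta_1$. Fix $T\ge1$. The constants $c,C>0$ below depend only on $L$ and $T$.*

1) **[Tracking]** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le(dT/\gamma)e^{-c/\kappa}$ such that, if*

$$
\Delta:=a+\frac{\gamma}{a^2}+\frac{a\,\delta}{\sqrt\gamma}+\sqrt\kappa+\frac\gamma\kappa\le\frac12,
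$$

*then*

$$
\max_{t\le T/\gamma}\Big(\frac1d\,\mathbb E\big[1_\Omega|x_t-y_t|^2\big]\Big)^{1/2}\le\Delta\,e^{C\sqrt{\log(1/\Delta)}}. \tag{10}
$$

*The term $\gamma/\kappa$ can be omitted if the $\sigma_i$ do not depend on $x$.*

2) **[Rate]** *Let $\delta=O(B^{-1/2})$ and $k=\min(B,1/\gamma)\to\infty$. With $a=k^{1/6}\sqrt\gamma$ and $\kappa=\gamma^{2/3}$, the right side of (10) is $k^{-1/3+o(1)}$. For constant $\sigma_i$, any $\kappa\le\gamma^{2/3}$ gives the same rate.*

3) **[Sharpness]** *There are two fixed laws of per-sample noise, with $d=1$ and $\mu=\lambda=0$, that have the following property. Let $\kappa=\gamma$ and let $k$ be large. For every $\beta_1\in[1/2,\beta_2]$, the left side of (10) is at least $ck^{-1/3}$ for one of the two laws. For $\beta_1=\beta_2$ it is at least $c$ for one of them.*

The proof is in Appendix B. The first three terms of $\Delta$ measure rounding noise, saturation of the sign, and non-Gaussianity. The last two measure AdamW's error in estimating $\sigma^2$. In this sense Lion is AdamW with momentum $\beta_2$ and an exact, current second moment. The dependence on $B$ is consistent with the finding in [5] that Lion does relatively better at large batch sizes.

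**Example 4.3.** The scaling arises by itself in high dimension. Let the per-sample gradient be $z\,\psi(\langle z,x\rangle,\langle z,x^*\rangle,\zeta)$, where $z\sim N(0,I_d)$ and $\zeta$ is independent label noise. Assume that $\psi$ is bounded, Lipschitz in its first two arguments, and has variance in $\zeta$ bounded below. Let the coordinates of $x_0$ and $x^*$ be $O(d^{-1/2})$. The loss need not be convex.

Take $\gamma=B/d$, measure lengths in units of $d^{-1/2}$, and multiply gradients by a large constant times $\sqrt B$. Condition (i) follows from the bounds on $\psi$. Condition (ii) follows from its Lipschitz property and $\mathbb E|z|^2\langle z,x\rangle^2=(d+2)|x|^2$. Gaussian integration by parts shows that $\nabla f(x)$ is a combination of $x$ and $x^*$ with bounded coefficients, which gives (iii).

For $B\approx\sqrt d$, the two algorithms therefore stay within Euclidean distance $d^{-1/6+o(1)}$, in the original units and in the sense of (10), while they process $Td$ samples.

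## 5 Choosing the Momentum Coefficients

Formula (6) defines $\mathcal E$ for any weights $w_k\ge0$ with sum one. It is the long-run variance that the sign adds to filtered Gaussian noise, relative to the linear part. We call $\sum kw_k$ the delay of the filter. For Lion the delay is $\beta_1/\gamma$.

**Theorem 5.1.**

1) **[One Coefficient]** *For every $\beta\in[0,1)$, we have $\mathcal E(\beta,\beta)\ge\frac\pi2\log2-1=0.0887\ldots$*

2) **[Two Coefficients]** *As $\gamma\to0$, the minimum over $\beta_1$ and its minimizer $\beta_1^*$ satisfy*

$$
\min_{\beta_1}\mathcal E\sim\Big(\frac{3c_*^2}{32}\Big)^{1/3}\gamma^{2/3},\qquad 1-\beta_1^*\sim(36c_*)^{-1/6}\gamma^{1/3}.
$$

3) **[Any Filter]** *As $\tau\to\infty$, every nonnegative filter with delay at most $\tau$ has*

$$
\mathcal E\ge\frac{1-o(1)}{1.84}\Big(\frac{3c_*^2}{32}\Big)^{1/3}\tau^{-2/3}.
$$

*Proof.* 1) The case $\beta=0$ is immediate. Otherwise write $\beta=e^{-2s}$. Since $\rho_l=\beta^{|l|}$, we have $e_k=\tanh(s)/\tanh(ks)\ge1/k$. Finally,

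$$
\sum_{k\ge3}\frac{c_k}{k}=\int_0^1\frac{\arcsin r}{r}\,dr-1=\frac\pi2\log2-1 .
$$

2) We have $\mathcal E=c_*q+2q\sum_{k\ge3}c_k\rho_1^k/(1-\beta_2^k)$. By Lemma 2.1, $\mathcal E\to0$ requires $q\to0$ and $\rho_1\to0$. In that regime (4) gives

$$
\mathcal E\sim c_*q+\frac{\gamma^2}{72q^2}.
$$

The right side is minimized at $q^3=\gamma^2/(36c_*)$. This value is attainable and lies in the regime. Since $q=(1-\beta_1)^2+O(\gamma)$, both claims follow.

3) Since $\mathcal E\ge c_*q$, we may assume $q\to0$. The numbers $p_l=q\rho_l$ are the law of the difference of two independent draws from $w$, so $\sum|l|p_l\le2\tau$. Hölder's inequality and comparison with an integral give

$$
\frac35-q\le\sum_{l\ne0}p_l\Big(1-\frac{|l|}{5\tau}\Big)_+\le\Big(\sum_{l\ne0}p_l^3\Big)^{1/3}(4\tau)^{2/3}.
$$

Hence

$$
\mathcal E\ge c_*q+\frac1{6q^2}\sum_{l\ne0}p_l^3\ge c_*q+\frac{0.162-o(1)}{72\,q^2\tau^2}.
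$$

Minimize over $q$ as in part 2, and use $0.162^{-1/3}<1.84$. ∎

## 6 Discussion

The authors of [6] asked whether it is a coincidence that a random search found an algorithm with so much structure. In the noise-dominated regime, the search arrived at a one-buffer implementation of the algorithm it started from. It also arrived at nearly the most accurate such implementation among signed averages with the same delay. We do not claim that the search was optimizing $\mathcal E$. The value $0.9$ was already in its initial program, and the alternative setting in Table 1 is far from minimizing $\mathcal E$.

The results have three limits of scope. First, they concern finite horizons on which noise dominates each coordinate of the minibatch gradient. When the gradient dominates, the sign saturates and the analysis of [6] applies. Second, the exact formulas of Theorem 3.1 assume Gaussian noise. Third, when the variances change along the path, Theorem 4.2 compares Lion with an AdamW whose second moment has a shorter memory than its momentum. For the usual ordering of the two memories, Theorem 3.1 shows that the algorithms differ by the drift $b$. Whether this drift explains differences in generalization is an empirical question that we have not tested.

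## Appendix A. Proofs for Continuous Time

We write $\mathbb E_t$ for expectation given the minibatches before step $t$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### A.1 Two Tools

**Diffusion approximation** ([9], Theorem 7.4.1). Let $Z_t=Z_t^\eta$ be adapted sequences with a fixed initial point and $\mathbb E|Z_{t+1}-Z_t|^4\le C\eta^4$. Let $\mathsf b$ and $\mathsf a$ be continuous coefficients with a well-posed martingale problem. Consider the partial sums of

$$
\mathbb E_t[Z_{t+1}-Z_t]-\eta^2\mathsf b(Z_t)\qquad\text{and}\qquad \mathrm{Cov}_t(Z_{t+1}-Z_t)-\eta^2\mathsf a(Z_t),
$$

stopped at step $T/\eta^2$ or at the exit from a ball. Suppose that they tend to zero uniformly in probability, for every $T$ and every ball. Then $Z_{\lfloor s/\eta^2\rfloor}$ converges weakly to the diffusion with drift $\mathsf b$ and covariance $\mathsf a$. The fourth-moment bound supplies the jump conditions of the cited theorem.

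**Lemma A.1.** *Suppose that $v_{0,i}\ge c_1$, $\mathbb E_t\bar g_{t,i}^2\ge c_1$ and $\mathbb E_t\bar g_{t,i}^4\le C_1(\mathbb E_t\bar g_{t,i}^2)^2$ for all $t$. Then $\mathbb P(v_{t,i}<v_*)\le e^{-c/\kappa}$, where $v_*\in(0,c_1]$ and $c>0$ depend only on $c_1$ and $C_1$.*

*Proof.* Let $I_s$ be the indicator of $\bar g_{s,i}^2\ge c_1/2$. By Paley–Zygmund, $\mathbb E_sI_s\ge p:=1/(4C_1)$. Also,

$$
\frac{2v_{t,i}}{c_1}\ge(1-\kappa)^t+\sum_{s<t}\kappa(1-\kappa)^{t-1-s}I_s .
$$

The squares of the weights in the sum add up to at most $\kappa$. By Azuma's inequality, the right side is below $p/2$ with probability at most $e^{-p^2/(8\kappa)}$. Take $v_*=c_1p/4$. ∎

In both appendices we run AdamW with $v_t^{-1/2}$ replaced by $p_t=\max(v_t,v_*)^{-1/2}$. Let $\Omega$ be the event that this floor is never active in the $N$ steps considered. On $\Omega$ the modified algorithm equals (2). In both settings the noise has conditional variance bounded below and conditional fourth moment bounded above. So Lemma A.1 applies, and $\mathbb P(\Omega^c)\le dNe^{-c/\kappa}$.

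### A.2 The Diffusion Limit

Multiply all gradients by $\eta$, which changes neither algorithm. Then $g_t=\eta\nabla f(x_t)+S(x_t)z_t$. Here $N=T/\eta^2$, so $\mathbb P(\Omega^c)\to0$.

The limit does not explode. By localization we may therefore replace $\lambda x$ with a bounded Lipschitz function $\Lambda(x)$ that equals it on an arbitrarily large ball. Now $|x_{t+1}-x_t|\le C\eta$ and $\|y_{t+1}-y_t\|_p\le C_p\eta$. All moments of $m_t,\bar m_t,v_t$ are uniformly bounded.

**Step 1: The corrector.** The *frozen chain* at $x$ is the recursion for $(m,u)$ driven by independent $\xi_t\sim N(0,\Sigma(x))$ in place of $g_t$. Define

$$
h(m,x)=\sum_{l\ge1}\Phi\big(\beta_1\beta_2^{l-1}m,\ q\theta_l\Sigma(x)\big).
$$

The $l$th term is $\mathbb E[\varphi(u_{l-1})\mid m_0=m]$ in the frozen chain. We have $\Phi(0,\cdot)=0$ and $\theta_l\ge\theta_1>0$. Hence $h$ and its first three $x$-derivatives are $O(|m|)$, and their $m$-derivatives are bounded.

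With $u=\beta_1m+(1-\beta_1)\xi$ and $m'=\beta_2m+\gamma\xi$, put

$$
D(m,\xi,x)=\varphi(u)+h(m',x)-h(m,x),\qquad Q(m,\xi,x)=\partial_xh(m',x)\,\varphi(u).
$$

Let $\mathbb E_\xi$ integrate over $\xi\sim N(0,\Sigma(x))$. The Markov property gives $\mathbb E_\xi D=0$. For $\hat x_t=x_t-\eta\sqrt q\,h(m_t,x_t)$, Taylor expansion of $h$ in $x$ gives

$$
\hat x_{t+1}-\hat x_t=-\eta\sqrt q\,D(m_t,g_t,x_t)+\eta^2\big[qQ(m_t,g_t,x_t)-\Lambda(x_t)\big]+O(\eta^3|m_{t+1}|). \tag{11}
$$

**Step 2: AdamW.** Put $\hat y_t=y_t-\eta\frac{\alpha_1}{1-\alpha_1}p_t\bar m_t$. We have $\bar m_{t+1}=\bar g_t-\frac{\alpha_1}{1-\alpha_1}(\bar m_{t+1}-\bar m_t)$ and $\|p_{t+1}-p_t\|_p\le C_p\kappa$. Therefore, in every $L^p$,

$$
\hat y_{t+1}-\hat y_t=-\eta\,p_t\bar g_t-\eta^2\Lambda(y_t)+O(\eta\kappa). \tag{12}
$$

The error is $o(\eta^2)$. Burkholder's inequality now gives $\|y_t-y_s\|_p\le C\eta\sqrt{t-s}$ for $s\le t\le N$.

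The difference $v_t-\sigma^2(y_t)$ is an exponentially weighted average, over a window of length $1/\kappa$, of three kinds of terms: martingale differences, terms of order $\eta$, and differences $\sigma^2(y_s)-\sigma^2(y_t)$. Hence

$$
\|p_t-1/\sigma(y_t)\|_p\le C\big(\sqrt\kappa+\eta/\sqrt\kappa\big)\to0 .
$$

Fourth moments and a union bound show that $\max_{t\le N}(|\hat x_t-x_t|+|\hat y_t-y_t|)\to0$ in probability. It suffices to find the limit of $Z_t=(\hat x_t,\hat y_t)$, whose increments have fourth moments $O(\eta^4)$.

**Step 3: Conditional moments.** Given the past, $g_t\sim N(\eta\nabla f,\Sigma)$. Expanding this density in its mean gives

$$
\mathbb E_tD(m_t,g_t,x_t)=\eta\,\mathbb E_\xi[D\xi^\top]\Sigma^{-1}\nabla f+O\big(\eta^2(1+|m_t|)\big).
$$

In the other moments, replacing $g_t$ by $\xi$ only affects higher-order terms. By (11) and (12), up to errors $o(\eta^2)$ in $L^1$, the conditional mean and covariance of $Z_{t+1}-Z_t$ are $\eta^2$ times

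$$
\begin{pmatrix}-\sqrt q\,\mathbb E_\xi[D\xi^\top]\Sigma^{-1}\nabla f(x)+q\,\mathbb E_\xi Q-\Lambda(x)\\ -\sigma^{-1}(y)\nabla f(y)-\Lambda(y)\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}q\,\mathbb E_\xi[DD^\top]&H\\ H^\top&R(y)\end{pmatrix}.
$$

Here $H=\sqrt q\,\mathbb E_\xi[D\xi^\top]S(x)^{-\top}S(y)^\top\sigma^{-1}(y)$, and everything is evaluated at $(m_t,x_t,y_t)$.

**Step 4: Averaging over the momentum.** Let $F(m,x,y)$ be an entry of these arrays. Only a ball matters, so we multiply $F$ by a smooth cutoff in $(x,y)$. Changing the integration variable from $\xi$ to $u$ moves all dependence on $m$ into smooth factors. Thus $F$ is locally Lipschitz, with a constant that grows polynomially in $|m|$.

Extend $(z_t)$ to negative times and let $\zeta_t=\sum_{k\ge1}\gamma\beta_2^{k-1}z_{t-k}$. This sequence is stationary and ergodic. Put $\bar F(x,y)=\mathbb EF(S(x)\zeta_0,x,y)$. Since $|S(x_{t-k})-S(x_t)|\le C\eta k$,

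$$
\|m_t-S(x_t)\zeta_t\|_p\le C(\eta+\beta_2^t).
$$

Cut time into blocks of length $n$. In $\eta^2\sum_t[F(m_t,x_t,y_t)-\bar F(x_t,y_t)]$, first replace $m_t$ by $S(x_t)\zeta_t$. Then replace $(x_t,y_t)$ by its value at the start of its block. These replacements, together with an incomplete last block, cost $O(\eta n)$ in $L^1$, uniformly over the partial sums. The maximum of the remaining partial sums has expectation at most

$$
T\,\mathbb E\sup_{x,y}\Big|\frac1n\sum_{t<n}F(S(x)\zeta_t,x,y)-\bar F(x,y)\Big|.
$$

This tends to zero as $n\to\infty$, by the ergodic theorem on a finite net and the Lipschitz bound. Letting $\eta\to0$ and then $n\to\infty$, we may replace $F$ by $\bar F$.

**Step 5: The averages.** Work in the stationary frozen chain, and put $U_l=u_l/\sqrt q$. The variables $D_t=D(m_t,\xi_t,x)$ are martingale differences. Their partial sums differ from those of $\varphi(u_t)$ by $O(1)$ in $L^2$. Comparing long-run covariances and using (7) gives

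$$
q\,\mathbb E[DD^\top]=P\Sigma P+\Gamma .
$$

Since $\mathbb E[\xi_0\mid u_l]=w_lu_l/q$ and $\sum w_l=1$,

$$
\mathbb E[D_0\xi_0^\top]=\sum_{l\ge0}\mathbb E[\varphi(u_l)\xi_0^\top]=q^{-1/2}P\Sigma .
$$

Finally, let $V_l=\beta_1\beta_2^{l-1}m_1/\sqrt q=\mathbb E[U_l\mid\xi_t,\ t\le0]$. Then $\mathrm{Cov}(V_l)=(1-\theta_l)\Sigma$ and $\mathbb E[V_lU_0^\top]=\rho_l\Sigma$. By homogeneity,

$$
b(x):=q\,\mathbb EQ=q\sum_{l\ge1}\sum_j\mathbb E\big[\partial_{x_j}\Phi(V_l,\theta_l\Sigma(x))\,\varphi_j(U_0)\big], \tag{13}
$$

where the derivative acts only on the second argument of $\Phi$. The averaged arrays are exactly the drift and covariance of the pair $(X,Y)$ in Theorem 3.1.

The functions $b$ and $\mathbb E[DD^\top]$ are integrals of $qQ$ and $DD^\top$ against the nondegenerate Gaussian density of $(m,\xi)$. So $b$ and $\Gamma$ have two bounded continuous derivatives in $x$. A positive semidefinite matrix function with this property has a Lipschitz square root ([18], Theorem 5.2.3). The limiting SDE therefore has Lipschitz coefficients and is well posed. This proves part 1. ∎

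### A.3 The Remaining Parts of Theorem 3.1

**Part 2.** The formula for $\Gamma$ follows from (5) and (7). By Example 2.2,

$$
\partial_{x_j}\Phi_i(V_l,\theta_l\Sigma)=-(\partial_j\log\sigma_i)\,\frac{d}{dt}\Big|_{t=1}\Psi\Big(\frac{tV_{l,i}}{\sigma_i\sqrt{\theta_l}}\Big).
$$

The value of $\Psi$ here is the conditional mean of $\sqrt{\pi/2}\,\mathrm{sign}(tV_{l,i}+\sigma_i\sqrt{\theta_l}\,z')$, where $z'$ is an independent standard normal. By (5), its expectation against $\varphi_j(U_0)$ is

$$
\arcsin\frac{t\rho_lR_{ij}}{\sqrt{t^2(1-\theta_l)+\theta_l}} .
$$

The derivative at $t=1$ is $\theta_l\rho_lR_{ij}/\sqrt{1-\rho_l^2R_{ij}^2}$. Summing over $l$ gives the formula for $b$.

**Part 3.** Equation (9) is the equation for $X^\circ$ with the two extra terms $(b-b^\circ)\,ds$ and $\Gamma^{1/2}dW'$. The coefficients for $X^\circ$ are Lipschitz and do not depend on $\beta_1,\beta_2$. Doob's and Gronwall's inequalities give

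$$
\mathbb E\sup_{s\le T}|X_s-X_s^\circ|^2\le C\sup_x\big(|b-b^\circ|^2+\mathrm{tr}\,\Gamma\big),
$$

and $\mathrm{tr}\,\Gamma\le C\mathcal E$ by (7).

For Lion, $b_i^\circ=-\frac12\sum_jR_{ij}\partial_j\log\sigma_i$, which vanishes when the $\sigma_i$ are constant. If $\beta_2\ge1/2$, Lemma 2.1 gives $|b-b^\circ|\le C(\rho_1+q)\le C\sqrt{\mathcal E}$. If $\beta_2<1/2$, the same bound holds because $\mathcal E\ge c_*/4$ and $|\mathcal B|\le1/2$.

For general $\mathcal K$, let $\mathcal E\to0$. Then $q$, $\gamma$ and $\rho_1$ tend to zero, and $\theta_l\to1$ uniformly in $l\ge1$. Oddness and homogeneity give $\partial_{x_j}\Phi(y,\theta_l\Sigma)=\theta_l^{-1/2}(\partial_jP)y+O(|y|^3)$. Moreover $\mathbb E[V_l\varphi(U_0)^\top]=\rho_l\Sigma P$, and $\mathbb E|V_l|^3\le C\rho_l^{3/2}$ by Lemma 2.1. Since $q\sum_{l\ge1}\rho_l\to1/2$, we obtain, uniformly in $x$,

$$
b=q\sum_{l\ge1}\big[2\theta_l^{-1/2}\rho_l\,b^\circ+O(\rho_l^{3/2})\big]\to b^\circ .
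$$

**Part 4.** Multiplying $\epsilon$ by $c$ amounts to multiplying $\mathcal K$ by $c$. The rows of $\sigma^{-1}S$ are unit vectors, and $W'$ is independent of $W$. So the quadratic variation of $X_i-Y_i$ grows at rate at least $(c-1)^2+c^2\mathcal E$. This equals $\mathcal E$ at $c=1$, and its minimum over $c$ is $\mathcal E/(1+\mathcal E)$. ∎

## Appendix B. Proofs for Discrete Time

For a random vector $Z$, write $\|Z\|=(\mathbb E|Z|^2/d)^{1/2}$. Put $\varrho=\gamma/a^2$, $M_t=m_t/\sqrt\gamma$ and $\bar M_t=\bar m_t/\sqrt\gamma$. We use the floored AdamW and the event $\Omega$ of Section A.1. Then

$$
\bar M_t=\sum_{s<t}(1-\gamma)^{t-1-s}\big[\gamma\mu(y_s)+\sqrt\gamma\,\xi(y_s,\omega_s)\big],\qquad y_{t+1}=(1-\nu)y_t-\gamma\,p_{t+1}\bar M_{t+1}. \tag{14}
$$

The same formula for $M_t$ holds with $x_s$ in place of $y_s$. Assumption 4.1 implies $1\le\sigma_i\le L$ and $|\sigma(x)-\sigma(y)|\le L|x-y|$.

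### B.1 Tracking

Throughout, $t\le T/\gamma$. Note that $\sqrt\gamma=a\sqrt\varrho\le\Delta$.

**Step 1: Tails of AdamW.** In each coordinate, the noise sum in (14) is sub-Gaussian with variance proxy at most $L^2$. Let $K_t$ be the largest sub-Gaussian norm of $y_{s,i}$ over $s\le t$ and all $i$. By Assumption 4.1(iii), $\bar M_{t+1,i}$ has sub-Gaussian norm at most $C(1+K_t)$. Since $p_t$ is bounded, $K_{t+1}\le K_t+C\gamma(1+K_t)$.

Thus all coordinates of $y_t$, $\mu(y_t)$ and $\bar M_t$ have sub-Gaussian norm at most $C$. In particular, $\|y_t-y_s\|\le C\gamma|t-s|$ and $\|\bar M_{t+1}-\bar M_t\|\le C\sqrt\gamma$.

Choose $J=C\sqrt{\log(1/\Delta)}\ge1$ so that $\|\bar M_t1_{|\bar M_t|>J}\|\le\Delta$, with the indicator taken coordinatewise. Then

$$
\|\bar M_tZ\|\le J\|Z\|+\Delta\qquad\text{whenever }|Z_i|\le1\text{ for all }i. \tag{15}
$$

**Step 2: The second moment.** With $\xi_s=\xi(y_s,\omega_s)$,

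$$
\begin{aligned}
v_{t+1}-\sigma^2(y_t)={}&\sum_{s\le t}\kappa(1-\kappa)^{t-s}\Big[(\bar g_s^2-\xi_s^2)+\big(\xi_s^2-\sigma^2(y_s)\big)+\big(\sigma^2(y_s)-\sigma^2(y_t)\big)\Big]\\
&+(1-\kappa)^{t+1}\big(\sigma^2(y_0)-\sigma^2(y_t)\big).
\end{aligned}
$$

The first differences contribute at most $C\sqrt\gamma$ to the norm. The second are martingale differences and contribute at most $C\sqrt\kappa$. The remaining terms contribute at most $C\gamma/\kappa$, and they vanish if $\sigma$ is constant.

Coordinatewise, $|p_{t+1}-1/\sigma(y_t)|\le C\min(1,|v_{t+1}-\sigma^2(y_t)|)$. By (15),

$$
y_{t+1}=(1-\nu)y_t-\gamma\frac{\bar M_t}{\sigma(y_t)}+\gamma\bar r_t,\qquad\|\bar r_t\|\le CJ\Delta . \tag{16}
$$

**Step 3: The expected sign.** We have

$$
\mathrm{sign}(u_t)=\mathrm{sign}\big(\sqrt\varrho\,(M_t+a\mu(x_t))+\xi(x_t,\omega_t)\big).
$$

For every real $s$, Assumption 4.1(i) places $\mathbb E\,\mathrm{sign}(s+\xi_i)$ within $2\delta$ of $\sqrt{2/\pi}\,\Psi(s/\sigma_i)$. Define $\Psi_\varrho(s)=\Psi(\sqrt\varrho\,s)/\sqrt\varrho$. This function is 1-Lipschitz and satisfies $|\Psi_\varrho(s)-s|\le\varrho|s|^3/6$.

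By (3), $\epsilon=\chi\gamma\sqrt{\pi/(2\varrho)}$, where $\chi=\sqrt q/a=\beta_1\sqrt{1+\varrho/(1+\beta_2)}$ satisfies $|\chi-1|\le a+\varrho$. Hence

$$
x_{t+1}=(1-\nu)x_t-\gamma\chi\,\Psi_\varrho\Big(\frac{M_t+a\mu(x_t)}{\sigma(x_t)}\Big)+\gamma r_t+n_t. \tag{17}
$$

Here $\|r_t\|\le C\delta/\sqrt\varrho\le C\Delta$, and the $n_t$ are martingale differences with $\|n_t\|\le\epsilon\le Ca\sqrt\gamma$. Consequently $\|\sum_{s<t}(1-\nu)^{t-1-s}n_s\|\le Ca\le C\Delta$.

**Step 4: Comparison.** Let $E_t=\|x_t-y_t\|$. By (14), Assumption 4.1(ii) and the orthogonality of martingale differences,

$$
\|M_t-\bar M_t\|\le C\Big(\gamma\sum_{s<t}E_s^2\Big)^{1/2}.
$$

To compare the drifts in (16) and (17), use the Lipschitz bound to move the argument of $\Psi_\varrho$ to $\bar M_t/\sigma(y_t)$. Then apply the cubic bound at that point. In this way only the tails of AdamW are needed. By (15), the two drifts differ in norm by at most $\gamma$ times

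$$
C\Big(\|M_t-\bar M_t\|+a\|\mu(x_t)\|+JE_t+\Delta+\varrho\|\bar M_t^3\|+|\chi-1|\,\|\bar M_t\|\Big).
$$

Since $\|\mu(x_t)\|\le C+LE_t$, subtracting (16) from (17) and summing gives

$$
E_t\le CJ\Delta+CJ\gamma\sum_{s<t}E_s+C\Big(\gamma\sum_{s<t}E_s^2\Big)^{1/2}.
$$

For $H>0$, let $E_*=\max_te^{-H\gamma t}E_t$. Using $\gamma\sum_{s<t}e^{H\gamma s}\le e^{H\gamma t}/H$, we get

$$
E_*\le CJ\Delta+\Big(\frac{CJ}{H}+\frac{C}{\sqrt H}\Big)E_* .
$$

Take $H$ to be a large constant times $J$. Then $E_t\le2CJ\Delta e^{HT}$, which proves (10). Part 2 follows by substitution. ∎

### B.2 Sharpness

Take $d=1$, $\mu=\lambda=0$, $x_0=0$, $\kappa=\gamma$ and $N=\lfloor1/\gamma\rfloor$. Let $\xi$ be $B^{-1/2}$ times a sum of $B$ independent variables with mean zero and variance one. The first law for these variables is standard normal. The second is any fixed bounded law with a density and third moment $\mu_3\ne0$.

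For both laws $\|p_t-1\|_4\le C\sqrt\gamma$. So $y_N$ is within $C\sqrt\gamma$ in $L^2$ of a centered linear function of the noise. Also $|x_N|\le C/\sqrt\gamma$, and $\mathbb P(\Omega^c)$ is exponentially small in $1/\gamma$. We may therefore ignore the factor $1_\Omega$.

**Gaussian noise.** Let $\rho_{st}\ge0$ be the correlation of $u_s$ and $u_t$. By (5), the squared $L^2$ distance from $x_N=-\epsilon\sum_{t<N}\mathrm{sign}(u_t)$ to the linear functions of the noise is

$$
\gamma q\sum_{s,t<N}(\arcsin\rho_{st}-\rho_{st}).
$$

Each diagonal term equals $c_*$. We have $\mathrm{Var}(u_t)\le q$, and $w_j\ge c\gamma$ for $1\le j\le N$. Hence $\rho_{st}\ge c\gamma/q$ for $N/2\le s<t<N$. The squared distance is thus at least $c(q+\gamma^2/q^2)$.

Since $\sqrt q+\gamma/q\ge\gamma^{1/3}$, the error $C\sqrt\gamma$ is negligible, and

$$
\|x_N-y_N\|\ge c\,(\sqrt q+\gamma/q)\ge c\,\gamma^{1/3}. \tag{18}
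$$

For $\beta_1=\beta_2$ we have $q\le\gamma$, so (18) is at least a constant. The bound (18) also proves the claim if $B\ge1/\gamma$, or if $\gamma/q\ge c'B^{-1/3}$ for a small fixed $c'>0$ chosen below.

**Skewed noise.** In the remaining case $B<1/\gamma$. Moreover $\varrho\le2c'B^{-1/3}$, because $q\le a^2+\gamma$. Let $\mathcal N$ be the standard normal distribution function. The Edgeworth expansion for non-lattice laws ([10], Section XVI.4, Theorem 1) states that, uniformly in $s$,

$$
\mathbb P(\xi\le s)=\mathcal N(s)+\frac{\mu_3}{6\sqrt B}(1-s^2)\mathcal N'(s)+o(B^{-1/2}).
$$

The variable $M_t$ is centered, has bounded moments, and is independent of $\xi_t$. Hence, uniformly in $t$,

$$
\mathbb E\,\mathrm{sign}(\sqrt\varrho\,M_t+\xi_t)=-\frac{\mu_3+o(1)}{3\sqrt{2\pi B}}+O(\varrho^{3/2}).
$$

For small $c'$ the first term dominates. Since $\epsilon N\ge c/\sqrt\varrho$, we obtain $|\mathbb Ex_N|\ge c(\varrho B)^{-1/2}\ge cB^{-1/3}$. On the other hand, $|\mathbb Ey_N|\le C\sqrt\gamma\le CB^{-1/2}$. This proves part 3 of Theorem 4.2. ∎
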